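# Degeneracy of the limit law of distribution function estimators for associated variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the Gaussian limit of the empirical and kernel estimators of the distribution function of $(X_0,X_k)$ can be degenerate. The variables are stationary and associated, with finite variance, a bounded density and $\mathrm{Cov}(X_0,X_n)=O(n^{-a})$. If $a>4$, the limit variance of the estimated probability of a rectangle is at least a constant multiple of the binomial variance, uniformly over rectangles. The exponent 4 cannot be lowered: for every $a<4$ and every finite grid in $(0,1)$, we construct uniform associated variables whose counts between grid points have variance $O(\log n)$. The case $a=4$ is left open. For $s$ points at which the distribution function takes values in $(0,1)$, and $a>2s+2$, we find three restrictions on the null space of the limit covariance matrix. They make the matrix invertible when 1 and the $s$ values are rationally independent. For the marginal distribution function, every subspace obeying these restrictions occurs, even with geometrically decreasing covariances.

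## 1 Introduction

A central limit theorem for an estimated distribution function gives confidence intervals for probabilities of cells only if their limit variances are positive. The usual chi-square statistics also require an invertible limit covariance matrix. For independent observations both questions are settled by the multinomial law. Under dependence the limit covariance is a series, and its terms may cancel.

Random variables are associated, in the sense of Esary, Proschan, Walkup [6], if any two bounded coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Consider a stationary associated sequence with a bounded density and

$$\mathrm{Cov}(X_0,X_n)=O(n^{-a}). \tag{1}$$

Weak convergence of its empirical process was obtained by Yu [18], Shao, Yu [17] and Louhichi [14], the last for $a>4$. By the covariance inequality of Demichev [5], $a>2$ suffices for the finite dimensional distributions. Azevedo, Oliveira [2] considered a kernel estimator of $F(x,y)=\mathrm P(X_0\le x,X_k\le y)$. They proved the asymptotic normality of its finite dimensional distributions under smoothness and bandwidth conditions and

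$$\sum_{n\ge1} n\,\mathrm{Cov}^{1/3}(X_0,X_n)<\infty. \tag{2}$$

These results do not say whether the limit is degenerate. At a single point association shows that the limit variance is at least $F(1-F)$. But the indicator of an interval or a rectangle is not monotone, and its covariances may have either sign. In limit theorems for nonmonotone functions of associated variables, positivity of the variance is commonly an assumption; see, for example, Garg, Dewan [8].

The closest earlier results we know do not involve association. Halász [9] and Aizenman, Goldstein, Lebowitz [1] showed that bounded fluctuations of a count force a rotation factor. Together with a theorem of Leonov [12], this idea gives positivity of the variance, without a bound, for a mixing sequence of indicators whose covariances $r(n)$ satisfy $\sum n|r(n)|<\infty$. Counts with sublinear variance are now called hyperuniform; see Lachièze-Rey [11] for a survey and Klatt, Last, Lotz, Yogeshwaran [10] for constructions by transport.

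In this article we show that the critical exponent in (1) for the positivity of cell variances is 4. Above it, and also under (2), the rate $\sqrt n$ in [2] is exact for every rectangle with probability in $(0,1)$. For $2<a<4$ asymptotic normality persists, but the empirical frequency of an interval may have mean square error $O(n^{-2}\log n)$. We also describe the singular matrices that remain possible when the covariances decrease quickly.

## 2 Definitions and assumptions

Stationary sequences are indexed by $\mathbb Z$, the lag $k\ge1$ is fixed, and $C$ denotes constants that may change from line to line. The estimators are

$$\widehat\varphi_n(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}\mathbb I\{X_i\le x,X_{i+k}\le y\},\qquad
\widehat F_n(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}\mathcal U\Big(\frac{x-X_i}{h_n},\frac{y-X_{i+k}}{h_n}\Big),$$

where $\mathcal U$ is a distribution function and $h_n\to0$. Given points $(x_q,y_q)\in(-\infty,+\infty]^2$, $q=1,\dots,s$, let $\chi_n$ be the vector with coordinates $\mathbb I\{X_n\le x_q,X_{n+k}\le y_q\}$. Put

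$$\mu=\mathrm E\chi_0,\qquad S_n=\sum_{i=1}^n(\chi_i-\mu),\qquad \Sigma=\sum_{n\in\mathbb Z}\mathrm{Cov}(\chi_0,\chi_n),$$

$$\gamma(n)=\sup_{x,y,x',y'}\mathrm{Cov}\big(\mathbb I\{X_0\le x,X_k\le y\},\,\mathbb I\{X_n\le x',X_{n+k}\le y'\}\big).$$

Our assumptions are the following.

**(H1)** The sequence $X_n$ is strictly stationary and associated;

**(H2)** $N\sum_{n\ge N}\gamma(n)\to0$ as $N\to\infty$;

**(H3)** $\gamma(n)=O(n^{-\alpha})$ for some $\alpha>s+1$.

Note that (H3) implies (H2). We will often use Newman's inequality ([16]; see [3, Theorem 1.5.3]). If $\xi$ is a square integrable associated vector, and $f,g$ are real functions with coordinatewise Lipschitz constants $\mathrm{Lip}_i$, then

$$|\mathrm{Cov}(f(\xi),g(\xi))|\le\sum_{i,j}\mathrm{Lip}_i(f)\,\mathrm{Lip}_j(g)\,\mathrm{Cov}(\xi_i,\xi_j). \tag{3}$$

For complex functions the same bound holds with a factor 4.

The next lemma is a form of Demichev's inequality [5]. We include a short proof.

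**Lemma 2.1** *Suppose (H1) holds and $X_0$ has finite variance and a bounded density. For $0<\delta<1/2$,*
$$\gamma(n)\le C\sum_{m\in\{n-k,n,n+k\}}\mathrm{Cov}^\delta(X_0,X_m).$$

**Proof :** Take successive differences of the functions $\min(1,2^i(u-x)^+)$. This gives $\mathbb I\{u>x\}=\sum_{i\ge0}\psi_i(u)$, where $\psi_i\ge0$ is $2^i$-Lipschitz and $\mathrm E\psi_i(X_0)\le C2^{-i}$. Write $\mathbb I\{u<y\}=\sum_{l\ge0}\tilde\psi_l(u)$ in the same way. With $c=\mathrm{Cov}(X_0,X_m)$, nonnegativity and (3) give

$$\mathrm{Cov}(\mathbb I\{X_0\le x\},\mathbb I\{X_m\le y\})=-\sum_{i,l}\mathrm{Cov}(\psi_i(X_0),\tilde\psi_l(X_m))\le\sum_{i,l}\min(C2^{-i-l},2^{i+l}c)\le Cc^\delta .$$

A bivariate indicator is the minimum of two univariate ones, so another use of (3) completes the proof. ∎

Thus, with finite variance and a bounded density, (H2) follows from (2), and also from (1) with $a>4$. Condition (H3) follows from (1) with $a>2s+2$. If $a>2$, then $\sum\gamma(n)<\infty$.

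Under (H1) and $\sum\gamma(n)<\infty$, the central limit theorem of Burton, Dabrowski, Dehling [4] gives

$$S_n/\sqrt n\longrightarrow N(0,\Sigma)\quad\text{in distribution.} \tag{4}$$

If the marginal law is continuous, smoothing does not change this limit. Indeed, the difference between corresponding summands of $\widehat F_n$ and $\widehat\varphi_n$ tends to zero in $L^2$. Its covariance at lag $d$ is at most $4\gamma(d)$ in absolute value, since the kernel summand is an average of indicators. Dominated convergence gives $n\mathrm{Var}(\widehat F_n-\widehat\varphi_n)\to0$ at each point. So $\Sigma$ is the limit covariance matrix of both centered estimators.

Section 3 proves the lower bound for cell variances. Section 4 derives the restrictions on the null space of $\Sigma$, and Section 5 shows that they are complete for the marginal distribution function. Section 6 constructs the example for $a<4$.

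## 3 A lower bound for the limit variance

We compare a slowly varying complex exponential of the observations with its translate. This is a probabilistic version of the twist argument of Lieb, Schultz, Mattis [13].

**Theorem 3.1** *Suppose (H1) and (H2) hold, and let $b\ge1$. There is $c_0>0$, depending only on $b$ and the sequence $\gamma$, such that*
$$z^\top\Sigma z\ \ge\ c_0\,\mathrm{dist}(z\cdot\mu,\mathbb Z)$$
*for every finite set of points and every $z\in\mathbb Z^s$ with $\sum_q|z_q|\le b$.*

**Proof :** Put $f_n=z\cdot(\chi_n-\mu)$, $\theta=z\cdot\mu$ and $\sigma^2=z^\top\Sigma z$. We may suppose that $\tau=\mathrm{dist}(\theta,\mathbb Z)>0$. The constants $C$ in this proof are absolute. By (H2),

$$\varepsilon_N:=\frac{b^2}N\sum_{d\ge1}\min(d,N)^2\gamma(d)\le\frac{2b^2}{N}\sum_{m=1}^N m\sum_{d\ge m}\gamma(d)\longrightarrow0.$$

Let $\delta_N=N\sigma^2+\varepsilon_N$. Suppose that $\phi$ is supported in $[1,3N]$, with $|\phi_n|\le2$ and $|\phi_{n+1}-\phi_n|\le6/N$ for all $n\in\mathbb Z$. Then

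$$\mathrm{Var}\sum_n\phi_nf_n=\sigma^2\sum_n\phi_n^2-\frac12\sum_d\mathrm{Cov}(f_0,f_d)\sum_n(\phi_n-\phi_{n+d})^2\le C\delta_N. \tag{5}$$

Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, extended by 0 on the left and by 1 on the right. Define

$$W=\exp\Big(2\pi\mathrm i\sum_{n=1}^N\psi(n/N)f_n\Big),\qquad W'=\exp\Big(2\pi\mathrm i\sum_{n=2N+1}^{3N}\psi(3-n/N)f_n\Big).$$

As $z\cdot\chi_n$ is an integer, $e^{2\pi\mathrm if_n}=e^{-2\pi\mathrm i\theta}$. For $\phi_n=\min(\psi(n/N),\psi(3-n/N))$ we therefore have
$$\exp\Big(2\pi\mathrm i\sum_n\phi_nf_n\Big)=e^{-2\pi\mathrm iN\theta}\,WW'.$$
By (5), $|\mathrm E(WW')|\ge1-C\delta_N$. Inequality (3), applied to the coordinates of the $\chi_n$, gives
$$|\mathrm E(WW')-\mathrm EW\,\mathrm EW'|\le Cb^2N\sum_{d>N}\gamma(d)\le C\varepsilon_N .$$
Hence $|\mathrm EW|\ge1-C\delta_N$.

Replacing every $f_n$ by $f_{n+1}$ does not change $\mathrm EW$. It multiplies $W$ by
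$$e^{-2\pi\mathrm i\theta}\exp\Big(-\frac{2\pi\mathrm i}N\sum_n\phi'_nf_n\Big),\qquad \phi'_n=N\big(\psi(n/N)-\psi((n-1)/N)\big).$$
The derivative of $\psi$ is bounded by $3/2$ and is 6-Lipschitz, so (5) applies to $\phi'$. Consequently
$$4\tau\,|\mathrm EW|\le|1-e^{-2\pi\mathrm i\theta}|\,|\mathrm EW|\le C\sqrt{\delta_N}/N.$$

The two bounds on $|\mathrm EW|$ show that $\delta_N\ge\delta_*$ whenever $N\tau\ge1$, for an absolute constant $\delta_*>0$. Choose $N_0$ such that $\varepsilon_N\le\delta_*/2$ for $N\ge N_0$, and take $N=\max(N_0,\lceil1/\tau\rceil)\le(N_0+2)/\tau$. Then
$$\sigma^2\ge\frac{\delta_*}{2N}\ge\frac{\delta_*\,\tau}{2(N_0+2)}.\qquad ∎$$

Taking the four corners of a rectangle, with coefficients $\pm1$, gives the following.

**Corollary 3.2** *Suppose (H1) holds and $X_0$ has finite variance and a bounded density. Suppose also that (2) holds, or that (1) holds with $a>4$. There is $c_0>0$ such that, for every rectangle $R=(u,v]\times(u',v']$ with $p=\mathrm P((X_0,X_k)\in R)$, the masses given to $R$ by the estimators satisfy*
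$$\lim_n n\,\mathrm{Var}\,\widehat F_n(R)=\lim_n n\,\mathrm{Var}\,\widehat\varphi_n(R)\ge c_0\,p(1-p).$$

## 4 The null space of the limit covariance matrix

Theorem 3.1 concerns integer coefficients. We now show that, under (H3), these account for every degeneracy.

**Theorem 4.1** *Suppose (H1) and (H3) hold and $0<\mu_q<1$ for all $q$. Then $\mathcal K=\ker\Sigma$ has the following properties.*

**(K1)** *$\mathcal K$ is spanned by integer vectors;*

**(K2)** *$z\cdot\mu\in\mathbb Z$ for every $z\in\mathcal K\cap\mathbb Z^s$;*

**(K3)** *$\mathcal K$ contains no nonzero vector with nonnegative coordinates.*

*In particular, $\Sigma$ is invertible if $1,\mu_1,\dots,\mu_s$ are linearly independent over $\mathbb Q$.*

**Proof :** Theorem 3.1 gives (K2). The entries of $\Sigma$ are nonnegative and its diagonal is positive, which gives (K3). It remains to prove (K1) for $s\ge2$.

For $w\in\mathcal K$, the covariances of the sequence $w\cdot\chi_n$ sum to zero. Thus

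$$\mathrm E(w\cdot S_n)^2=-\sum_d\min(|d|,n)\,\mathrm{Cov}(w\cdot\chi_0,w\cdot\chi_d)\le C|w|^2. \tag{6}$$

Fix $v\in\mathcal K$ with one coordinate equal to 1, and let $f_n=v\cdot(\chi_n-\mu)$. A stationary sequence whose partial sums are bounded in $L^2$ is a coboundary [12]. That is, $f_n=g_n-g_{n-1}$, where the $g_n$ are the translates of a square integrable variable $g_0$. Subtract from $g_0$ its conditional expectation given the invariant $\sigma$-field. The mean ergodic theorem then gives, in $L^2$,
$$g_0=\lim_N\frac1N\sum_{m=1}^N(g_0-g_{-m}),\qquad g_M=\lim_N\frac1N\sum_{m=1}^N(g_M-g_{M+m}).$$
The first average is a combination of the $f_i$ with $i\le0$, and the second of those with $i>M$. All coefficients are bounded by 1. Writing $\Phi(t)=\mathrm Ee^{2\pi\mathrm itg_0}$, we obtain from (3)

$$\Big|\mathrm Ee^{2\pi\mathrm it(g_M-g_0)}-|\Phi(t)|^2\Big|\le Ct^2\sum_{d>M}d\,\gamma(d)\le Ct^2M^{2-\alpha}. \tag{7}$$

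By Dirichlet's approximation theorem, there are integers $t\to\infty$ and vectors $z=z(t)\in\mathbb Z^s$ such that $w=tv-z$ satisfies $|w|\le Ct^{-1/(s-1)}$. Since $z\cdot S_n$ is deterministic modulo 1,

$$\big|\mathrm Ee^{2\pi\mathrm it(g_n-g_0)}\big|=\big|\mathrm Ee^{2\pi\mathrm i\,w\cdot S_n}\big|\quad\text{for all }n\ge1. \tag{8}$$

By (H3) we may take $M=\lfloor t^\beta\rfloor$ with $2/(\alpha-2)<\beta<2/(s-1)$. Then $\mathrm E(w\cdot S_M)^2\le CM|w|^2\to0$, and the right side of (7) also tends to zero. So $|\Phi(t)|\to1$ along our sequence. By the Cauchy–Schwarz inequality, the left side of (8) is at least $2|\Phi(t)|^2-1$. Hence

$$\inf_{n\ge1}\big|\mathrm Ee^{2\pi\mathrm i\,w\cdot S_n}\big|\longrightarrow1. \tag{9}$$

Write $w=w'+w''$, with $w'\in\mathcal K$ and $w''\perp\mathcal K$. Suppose $w''\ne0$ infinitely often. Pass to a subsequence on which $w''/|w''|\to e$, and take $n=\lceil|w''|^{-2}\rceil$. By (4) and (6), $w\cdot S_n$ converges in distribution to $N(0,e^\top\Sigma e)$. This variance is positive, contradicting (9).

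Therefore $z(t)\in\mathcal K$ for all large $t$ in the sequence. As $z(t)/t\to v$, the vector $v$ belongs to the span of $\mathcal K\cap\mathbb Z^s$. ∎

## 5 Sequences with a prescribed null space

From now on the variables are uniform on $[0,1]$ and the points are $(x_q,1)$, with $0<x_1<\dots<x_s<1$. Thus $\mu=(x_1,\dots,x_s)$, and $\Sigma$ is the limit covariance matrix of the marginal empirical process.

**Theorem 5.1** *Let $\mathcal K\subset\mathbb R^s$ be a subspace satisfying (K1), (K2) and (K3) for $\mu=(x_1,\dots,x_s)$. There is a stationary associated sequence of uniform variables with $\mathrm{Cov}(X_0,X_n)=O(e^{-cn})$ for some $c>0$ and $\ker\Sigma=\mathcal K$.*

Together with Theorem 4.1, this shows that a grid admits a singular limit under geometric covariance decay exactly when $z\cdot\mu\in\mathbb Z$ for some integer vector $z$ with coordinates of both signs and greatest common divisor 1.

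We first set up tools that will also be used in Section 6. A *process* is the sequence of translates of a function of countably many independent i.i.d. sequences, called the innovations. A variable is *increasing* if it is a limit in probability of nondecreasing functions of finitely many innovations. Any family of increasing variables is associated [6], and so is the family of their negatives. Write $\nabla Z_n=Z_n-Z_{n-1}$. Write $Z\sim Z'$ if $Z-Z'=\nabla Q$ for a square integrable process $Q$.

A numerical sequence is *negligible* if it is $O(n^{-p})$ for every $p$. An integrable process $Z$ is *regular* if
$$\mathrm P\Big(\Big|\sum_{i=1}^n(Z_i-\mathrm EZ_0)\Big|>\varepsilon n\Big)$$
is negligible for each $\varepsilon>0$. Sums and differences of regular processes are regular. Bounded finitely dependent processes are regular with exponential bounds, by Hoeffding's inequality.

For a regular integer valued process $Z$ with positive mean, define
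$$Q_n=\sup_{l\ge0}\Big(-\sum_{i=n-l+1}^nZ_i\Big),\qquad(\mathcal RZ)_n=(Z_n-Q_{n-1})^+ .$$
This is the unused service in the stationary queue of Loynes [15]. Queues were used to produce nested configurations by Ferrari, Martin [7], in a different setting.

**Lemma 5.2** *The map $\mathcal R$ has the following properties.*

*(a) $0\le\mathcal RZ\le Z^+$. The map preserves inequalities between processes, and it takes increasing processes to increasing processes.*

*(b) $\mathcal RZ$ is regular and $\mathcal RZ\sim Z$.*

*(c) The probability that restricting the supremum to $l\le L$ changes $Q_0$ is negligible in $L$.*

*The bounds are uniform over uniformly regular families with means bounded away from zero. They are exponential if the bounds for $Z$ are.*

**Proof :** Part (a) follows from $(\mathcal RZ)_n=(\inf_{l\ge0}\sum_{i=n-l}^nZ_i)^+$. The probability in (c) is at most $\sum_{l>L}\mathrm P(Z_1+\dots+Z_l<0)$, which is negligible.

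The recursion $Q_n=(Q_{n-1}-Z_n)^+$ gives $\mathcal RZ=Z+\nabla Q$. So, for (b), it suffices to show that $\mathrm P(Q_0>n)$ is negligible. Let $\bar S_l$ be the centered partial sums of $Z$. For $l\le n$, stationarity gives
$$\mathrm P(|\bar S_l|>n)\le\mathrm P(|\bar S_{l+n}|>(l+n)/4)+\mathrm P(|\bar S_n|>n/2).$$
Sum over $l\le n$ and use (c) with $L=n$. These estimates also prove the last two assertions. ∎

For a process with negative mean put $\mathcal R^*Z=-\mathcal R(-Z)\le0$. For a process with mean in $(0,1)$ put $\mathcal CZ=1+\mathcal R^*(\mathcal RZ-1)$, which takes values in $\{0,1\}$. Both maps preserve order, regularity, the property of being increasing, and the class of $Z$ under $\sim$.

Part (c) has a consequence that we call *locality*. Suppose a process is built from finitely many regular inputs by finitely many additions, subtractions and applications of these maps. Outside an event whose probability is negligible in $L$, its value at $n$ equals a function of the inputs at times in $(n-L,n]$. To see this, truncate each supremum at a small fixed multiple of $L$ and take a union bound over the $O(L)$ suprema involved.

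Finally, we need to make marginals uniform. Let $Y_n$ be bounded, stationary and associated, with distribution function $H$. With new independent uniform variables $U'_n$, put

$$X_n=H(Y_n-)+U'_n\big(H(Y_n)-H(Y_n-)\big). \tag{10}$$

This is nondecreasing in $(Y_n,U'_n)$. So the $X_n$ are stationary, associated and uniform, and $\{X_n\le H(y)\}=\{Y_n\le y\}$ almost surely. Let $\bar H(y)=(H(y-)+H(y))/2$. If $\bar H$ is Lipschitz on a set carrying the law of $Y_0$, then (3) gives

$$\mathrm{Cov}(X_0,X_n)=\mathrm{Cov}(\bar H(Y_0),\bar H(Y_n))\le C\,\mathrm{Cov}(Y_0,Y_n),\qquad n\ne0. \tag{11}$$

**Proof (of Theorem 5.1) :** The space $\mathcal V=\mathcal K^\perp$ is rational by (K1). By (K3) and Gordan's theorem of the alternative, it contains a vector with positive coordinates. No two coordinates agree identically on $\mathcal V$, by (K2), since $x_q-x_{q'}\notin\mathbb Z$. Hence $\mathcal V$ contains a vector with positive and distinct coordinates. Choose a rational basis of $\mathcal V$ close to this vector and clear denominators. We obtain a basis $e^1,\dots,e^d$ of positive integer vectors whose coordinates are all ordered in the same way.

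The lattice $\mathcal K\cap\mathbb Z^s$ is a direct summand of $\mathbb Z^s$. By (K2), the map $z\mapsto z\cdot\mu$ on this lattice extends to a homomorphism $\mathbb Z^s\to\mathbb Z$. Thus $\mu=z_0+\sum_iv_ie^i$, with $z_0\in\mathbb Z^s$ and $v_i\in\mathbb R$. Take bounded, nonconstant, integer valued innovations $\zeta^i_n$ with means $v_i$, and set
$$Z_n=z_0+\sum_{i=1}^d\zeta_n^ie^i .$$
These vectors are i.i.d. with mean $\mu$, and their covariance matrix has null space $\mathcal K$.

The coordinate processes $Z^q$ are regular and increasing, their means increase strictly with $q$, and for any two of them one of the two differences is increasing. We claim that every finite family of integer valued processes with these properties can be replaced by regular increasing processes $\tilde Z^q\sim Z^q$ with $\tilde Z^1\le\tilde Z^2\le\cdots$.

We use induction on the size of the family. The relation "$Z^{q'}-Z^q$ is increasing" is a total preorder, so there is an index $p$ for which every $Z^q-Z^p$ is increasing. Apply the induction hypothesis to $(Z^q-Z^p)_{q>p}$, and then apply $\mathcal R$ to each resulting process. Do the same with $(Z^q-Z^p)_{q<p}$ and $\mathcal R^*$. Put the zero process in position $p$. The family is now ordered, and adding $Z^p$ to every member proves the claim.

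The processes $\chi^q=\mathcal C\tilde Z^q$ are increasing, ordered and $\{0,1\}$-valued, with $\chi^q\sim Z^q$. Put $Y_n=\sum_q(1-\chi^q_n)$ and apply (10). Then $\mathbb I\{X_n\le x_q\}=\chi_n^q$ almost surely, so $\Sigma$ is the covariance matrix of $Z_0$. The variable $Y_0$ depends only on innovations at times $\le0$. By locality, $Y_n$ equals a function of those at times in $(0,n]$, outside an event of exponentially small probability. Since $Y_0$ takes finitely many values, (11) gives the covariance bound. ∎

## 6 Intervals with logarithmic variance

We now show that the exponent in Corollary 3.2 cannot be lowered, even for rectangles of the form $(u,v]\times(0,1]$.

**Theorem 6.1** *Let $2<a<4$ and $0<x_1<\dots<x_s<1$. There is a stationary associated sequence of uniform variables with $\mathrm{Cov}(X_0,X_n)=O(n^{-a})$ such that*
$$\mathrm{Var}\sum_{i=1}^n\mathbb I\{x_q<X_i\le x_{q'}\}=O(\log n),\qquad 1\le q<q'\le s.$$
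*In particular, (4) holds at the points $(x_q,1)$ and all entries of $\Sigma$ are equal.*

The proof uses three lemmas. The first constructs integer valued processes with prescribed means and logarithmic variance. The second makes them increasing by adding a common correction. The third places them in ordered families in which dependence at long lags is essentially confined to a short range of the parameter. The maps of Section 5 then turn these families into the level sets of a single sequence.

Fix $a'\in(a,4)$ and an integer $r\ge2$ such that
$$\eta:=\frac1{2(r-1)}<\frac{4-a'}8 .$$
Put $\kappa_i=\frac12+(i-1)\eta$ for $1\le i\le r$, and $\kappa_0=0$, $\kappa_{r+1}=1$. In estimates at level $j$, the symbol $\lesssim$ allows a factor $Cj^C$.

For $j\ge0$ and $1\le i\le r$, take Bernoulli innovations $\xi^{j,i}_n$ with mean $2^{-j\kappa_i}$. We call $j$ the level and $i$ the type of these bits. Let $R_{j,i}=\lceil j^22^{j\kappa_i}\rceil$. Let $b_{j,i}(n)$ be the largest $m\in[n-R_{j,i},n]$ with $\xi_m^{j,i}=1$, or $n-R_{j,i}$ if there is none. This is nondecreasing in $n$. Define
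$$m_j=b_{j,r}\circ\dots\circ b_{j,1},$$
so that $m_0(n)=n$. For $x\in(0,1)$, with $\langle\cdot\rangle$ denoting the fractional part, put
$$\rho_j(n)=\langle x\nabla m_j(n)\rangle,\qquad g_j(n)=\langle x(m_{j-1}(n)-m_j(n))\rangle,$$
$$T^j_n(x)=\rho_{j-1}(n)-\rho_j(n)-\nabla g_j(n),\qquad j\ge1 .$$
These three sequences are stationary. The number $T_n^j(x)$ is zero modulo 1 and lies in $(-2,2)$, so it belongs to $\{-1,0,1\}$.

Let $L_{j,0}=1$ and $L_{j,i}=2+R_{j,1}+\dots+R_{j,i}$, so that $L_{j,i}\le Cj^22^{j\kappa_i}$ for $j\ge1$. Then $T_n^j(x)$ is a function of the list of bits
$$\omega_n^j=\big(\xi_m^{l,i}:\ l\in\{j-1,j\},\ 1\le i\le r,\ n-L_{j,i}<m\le n\big).$$
Let $d_j\lesssim2^j$ be the length of this list, and $M_n^j$ its number of ones. We need three events determined by $\omega_n^j$.

- $E_n^{j,i}$: for every $h\le i$, some bit of type $h$ and level $j-1$ or $j$ equals 1 at a time in $(n-L_{j,h-1},n]$.
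- $G_n^j$: for some $l\in\{j-1,j\}$ and some $i$, the list contains $R_{l,i}$ consecutive zeros of $\xi^{l,i}$. For $j=1$ this is the sure event.
- $B_n^j=G_n^j\cup\{M_n^j>j^3\}$.

The event $E_n^{j,i}$ is increasing in the bits, and $G_n^j$ is decreasing. Independence of the types gives

$$\mathrm P(E_n^{j,i})\le\prod_{h\le i}\big(3\cdot2^{-j\kappa_h}L_{j,h-1}\big)\lesssim2^{-j\kappa_i}. \tag{12}$$

Also $\mathrm P(G_n^j)\lesssim2^je^{-(j-1)^2}$. Since $\mathrm EM_n^j\le Cj^2$, the exponential Markov inequality gives $\mathrm P(M_n^j>j^3)\le e^{Cj^2-j^3}$. Therefore

$$\mathrm P(B_n^j)=O(2^{-pj})\quad\text{for every }p. \tag{13}$$

**Lemma 6.2** *The variable $T_n^j(x)$ vanishes outside $E_n^{j,r}\cup G_n^j$. The process $T(x)=\sum_{j\ge1}T^j(x)$ is integer valued, has mean $x$, and satisfies $\mathrm{Var}\sum_{i=1}^nT_i(x)=O(\log n)$.*

**Proof :** Suppose $G_n^j$ fails and $m_l(n-1)\ne m_l(n)$ for some $l\in\{j-1,j\}$. Fix $i$, and let $u<v$ be the images of $n-1$ and $n$ under the first $i-1$ maps composing $m_l$. As $G_n^j$ fails, $b_{l,i}(u)$ and $b_{l,i}(v)$ are the last ones of $\xi^{l,i}$ at or before $u$ and $v$. They differ, so there is a one in $(u,v]\subset(n-L_{j,i-1},n]$. This holds for every $i$, so $E_n^{j,r}$ occurs. Consequently $\nabla m_{j-1}(n)=\nabla m_j(n)=0$ outside $E_n^{j,r}\cup G_n^j$, which proves the first assertion.

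By (12) and (13), the series defining $T_n(x)$ converges almost surely and in $L^2$, and $\rho_j(n)\to0$. Since $\rho_0=x$,
$$\sum_{i=1}^nT_i(x)-nx=-\sum_{j\ge1}\big(g_j(n)-g_j(0)\big).$$
The terms on the right are centered and bounded by 1. Two terms are independent if their indices differ by at least 2. The $j$th term is nonzero with probability $\lesssim n2^{-j}$. So the variance is at most $3\sum_j\min(1,Cnj^C2^{-j})=O(\log n)$. ∎

We next add a correction that does not depend on $x$:
$$Z_n^j(x)=T_n^j(x)+2M_n^j\,\mathbb I_{E_n^{j,r}}-2(d_j-M_n^j)\,\mathbb I_{G_n^j}.$$

**Lemma 6.3** *The variable $Z_n^j(x)$ is a nondecreasing function of $\omega_n^j$, and $|Z_n^j(x)|\lesssim2^j$. Outside $B_n^j$,*
$$0\le Z_n^j(x)\le3j^3\,\mathbb I_{E_n^{j,r}}.$$

**Proof :** Change one bit from 0 to 1. Neither correction term decreases, and $T_n^j$ changes by at most 2. If it does change, it is nonzero before or after. By Lemma 6.2 and the monotonicity of the events, either $E_n^{j,r}$ holds afterwards or $G_n^j$ holds beforehand. The corresponding correction term then increases by at least 2. The bounds follow from the definition, since $M_n^j\ge1$ on $E_n^{j,r}$. ∎

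Define the increasing variables
$$D_n^{q,j,i}=\begin{cases}\max\big(Z_n^j(x_q),\,3j^3\mathbb I_{E_n^{j,i}}\big),&1\le i\le r,\\ Z_n^j(x_q),&i=r+1,\\ \min\big(Z_n^j(x_q),0\big),&i=r+2.\end{cases}$$
They are nonincreasing in $i$. By (12), (13) and Lemma 6.3,

$$\mathrm E\big(D_0^{q,j,i}-D_0^{q,j,i+1}\big)\lesssim2^{-j\kappa_i},\qquad1\le i\le r+1. \tag{14}$$

We interpolate between them as follows. Let $j_1$ be a large integer. For $j\le j_1$ put $\lambda_j\equiv r+1$. For $j>j_1$, let $\lambda_j:[-1,1]\to[1,r+2]$ be continuous and nonincreasing, with $\lambda_j(0)=r+1$. It passes linearly from $i+1$ to $i$ on an interval of length $2^{j(\eta-\kappa_i)}$, for each $1\le i\le r+1$. These intervals are adjacent, and $\lambda_j$ is constant on each side of their union. As $\eta<1/2$, they lie in $[-1/2,1/2]$ when $j_1$ is large.

With new innovations $U_n$, uniform on $(0,1)$, set
$$A_n^q(t)=\sum_{j\ge1}D_n^{q,j,\lceil\lambda_j(t)-U_n\rceil},\qquad e_q(t)=\mathrm EA_0^q(t)-\mathrm EA_0^q(0).$$
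Almost surely only finitely many terms are nonzero, because $\sum_j\mathrm P(E_n^{j,1}\cup B_n^j)<\infty$. Each $A^q(t)$ is an increasing integer valued process, and it is nondecreasing in $t$. Moreover,

$$A^q(0)-T(x_q)\ \text{ does not depend on }q. \tag{15}$$

Let $\delta$ be the least of $x_1,\ x_2-x_1,\ \dots,\ 1-x_s$.

**Lemma 6.4** *For $j_1$ large enough the following hold.*

*(a) Each $e_q$ is Lipschitz, is constant on $[-1,-1/2]$ and on $[1/2,1]$, and satisfies $|e_q|\le\delta/4$.*

*(b) The processes $A^q(t)$ are regular, uniformly in $t$.*

*(c) For all $q,q'$,*
$$\int_{-1}^1\!\int_{-1}^1\mathrm{Cov}\big(A_0^q(t),A_n^{q'}(t')\big)\,dt\,dt'=O(n^{-a'}).$$

**Proof :** (a) The mean of the $j$th term interpolates linearly between the means of the $D_0^{q,j,i}$. By (14), its Lipschitz constant is $\lesssim2^{-j\eta}$ and its oscillation is $\lesssim2^{-j/2}$. Sum these bounds over $j>j_1$.

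(b) The $j$th term is bounded in absolute value, uniformly in $t$, by $3j^3\mathbb I_{E_n^{j,1}}+\beta_n^j$, where $\beta_n^j=Cj^C2^j\mathbb I_{B_n^j}$. Given $\varepsilon>0$, let $\Theta_n$ be the sum of these bounds over $j>j_2$, with $j_2$ so large that $\mathrm E\Theta_0<\varepsilon/8$.

The variables $\sum_{j>j_2}3j^3\mathbb I_{E_n^{j,1}}$ are i.i.d. in $n$ and have all moments. Each sequence $\beta^j$ splits into $L_{j,r}$ i.i.d. subsequences. The Marcinkiewicz–Zygmund inequality and (13) therefore give, for every $p\ge2$,
$$\Big\|\sum_{i=1}^n(\Theta_i-\mathrm E\Theta_0)\Big\|_p\le C_p\sqrt n\,\Big(1+\sum_jL_{j,r}\|\beta_0^j\|_p\Big)=O(\sqrt n).$$
So, outside an event of negligible probability, the levels $j>j_2$ contribute at most $\varepsilon n/2$ in absolute value to the centered partial sum of $A^q(t)$. The remaining levels form a bounded finitely dependent process, with bound and range independent of $t$.

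(c) For $n\ge1$, the variables $U_0$ and $U_n$ are independent of each other and of the bits. Hence the integral equals

$$\sum_{j,j'}\sum_{i,i'}w_{j,i}\,w_{j',i'}\,\mathrm{Cov}\big(D_0^{q,j,i},D_n^{q',j',i'}\big),\qquad w_{j,i}=\int_{-1}^1\mathrm P(\lceil\lambda_j(t)-U_0\rceil=i)\,dt. \tag{16}$$

Put $J=\max(j,j')$ and $N=2^J$. A term vanishes unless $|j-j'|\le1$ and $n<L_{J,r}$. For large $n$ we may thus suppose that $j,j'>j_1$. All weights are at most 2, and the definition of $\lambda_j$ gives
$$w_{j,i},\ w_{j',i}\le CN^{\eta-\kappa_{i-1}},\qquad1\le i\le r+1 .$$

Replace $D^{q,j,i}$ by $3j^3\mathbb I_{E^{j,i}}$ if $i\le r$, by $Z^j(x_q)\mathbb I_{(B^j)^c}$ if $i=r+1$, and by 0 if $i=r+2$. Do the same at level $j'$. By (13) and Lemma 6.3, each covariance changes by $O(N^{-p})$ for every $p$. The new variables lie between 0 and $3j^3\mathbb I_{E^{j,\min(i,r)}}$. In particular, the covariance of two of them is at most the expectation of their product.

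Choose $h\in\{1,\dots,r\}$ with $L_{J,h-1}\le n<L_{J,h}$. The events $E_0^{j,h}$ and $E_n^{j',h}$ are independent, because the second depends only on times in $(0,n]$. We claim that each modified term of (16) is

$$\lesssim N^{4\eta-4\kappa_h}. \tag{17}$$

Suppose $h\ge2$. The lists $\omega_0^j$ and $\omega_n^{j'}$ share no bit of type less than $h$. So the covariance is zero if $i<h$ or $i'<h$. Otherwise it is $\lesssim N^{-2\kappa_h}$, by (12) and the independence just noted. The product of the weights is then at most $CN^{2\eta-2\kappa_{h-1}}=CN^{4\eta-2\kappa_h}$. This gives (17).

Suppose $h=1$. There are three cases.

- One index is 1 and the other is at most $r$. The covariance is zero, since $E_m^{j,i}$ involves bits of type 1 only at time $m$.
- The indices are 1 and $r+1$. The covariance is $\lesssim N^{-1}$, by (12) with $i=r$. The product of the weights is at most $CN^{2\eta-1}$.
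- Both indices are at least 2. The covariance is $\lesssim\mathrm P(E_0^{j,1})\mathrm P(E_n^{j',1})\lesssim N^{-1}$. The product of the weights is again at most $CN^{2\eta-1}$.

As $4\kappa_1=2$, this proves (17) for $h=1$.

Finally, $n\lesssim N^{\kappa_h}$ and $\kappa_h\ge1/2$. So $n^{a'}$ times any term of (16) is $\lesssim N^{4\eta-(4-a')/2}$, including the replacement error. The exponent is negative, and these bounds are summable over $J$. ∎

**Proof (of Theorem 6.1) :** By (15), the mean of $A^q(t)$ is $x_q+e_q(t)$ plus a constant independent of $q$ and $t$. For each $q$ the processes are ordered in $t$. We now order them across the values of $q$.

For $l=1,\dots,s-1$ in turn, perform the following step. Add to all the processes the same new bounded integer valued innovation sequence, chosen so that their means become
$$x_q+e_q(t)-\tfrac12(x_l+x_{l+1}).$$
These means are at most $-\delta/4$ for $q\le l$ and at least $\delta/4$ for $q>l$. Apply $\mathcal R^*$ to the first group and $\mathcal R$ to the second. Inequalities within each group are preserved. The first group is now nonpositive and the second nonnegative.

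After these steps, add one more common innovation sequence of the same kind, to make the means equal to $x_q+e_q(t)$, and apply $\mathcal C$. Call the resulting processes $\chi^q(t)$. By monotonicity in $t$, they are defined for all $t$ outside a single null set. They are increasing and $\{0,1\}$-valued, and they are nondecreasing in $(q,t)$ for the lexicographic order. The added sequences cancel in differences, so Lemma 5.2 and (15) give

$$\mathrm E\chi_0^q(t)=x_q+e_q(t),\qquad\chi^{q'}(0)-\chi^q(0)\sim T(x_{q'})-T(x_q). \tag{18}$$

Define the stationary associated sequence
$$Y_n=\sum_{q=1}^s\int_{-1}^1\big(1-\chi_n^q(t)\big)\,dt,$$
and define $X_n$ by (10). Fix $|t|<1$. If $\chi_n^q(t)=1$, then $Y_n\le2q-1+t$. That inequality in turn implies $\chi_n^q(t')=1$ for all $t'>t$. As $e_q$ is continuous,
$$\mathbb I\{Y_n\le2q-1+t\}=\chi_n^q(t)\ \text{ a.s.},\qquad H(2q-1+t)=x_q+e_q(t).$$
In particular $\mathbb I\{X_n\le x_q\}=\chi_n^q(0)$ almost surely. The variance bound follows from (18) and Lemma 6.2.

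It remains to bound the covariances. By Lemma 6.4(a), the law of $Y_0$ is carried by the points $0,2,\dots,2s$ and the intervals $[2q-3/2,2q-1/2]$. These pieces are at mutual distance at least $1/2$, and $\bar H$ is Lipschitz on each of them. So (11) applies.

Let $L=\lfloor n^{(a'-a)/2}\rfloor=o(n)$. We use locality, which is uniform in $t$ by Lemma 6.4(b). Outside an event of negligible probability, $\chi_n^q(t)$ equals a $\{0,1\}$-valued function of $A^q(t)$ and the added sequences at times in $(n-L,n]$. Such a function is 1-Lipschitz in each of its integer arguments, and so is its multilinear interpolation. The arguments are associated. For large $n$ the two time windows are disjoint, so the added sequences contribute no covariance. Hence (3) gives
$$\mathrm{Cov}\big(\chi_0^q(t),\chi_n^{q'}(t')\big)\le\sum_{-L<m\le0}\ \sum_{n-L<m'\le n}\mathrm{Cov}\big(A_m^q(t),A_{m'}^{q'}(t')\big)+O(n^{-4}),$$
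uniformly in $t,t'$. Integrate in $t,t'$ and sum over $q,q'$. By Lemma 6.4(c),
$$\mathrm{Cov}(Y_0,Y_n)=O(L^2n^{-a'})=O(n^{-a}),$$
and (11) gives the same bound for $\mathrm{Cov}(X_0,X_n)$.

Since $a>2$, Lemma 2.1 shows that (4) holds. All differences between coordinates of the limit have variance zero, so all entries of $\Sigma$ are equal. ∎
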